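\documentclass[11pt,a4paper]{article}

\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Up}{\mathfrak{U}_{p}(\mathbb{R})}

\begin{document}
\title{Reachable Limits of Network Consensus in the $p$-Wasserstein Space: Two Spare Agents Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The possible outcomes of consensus by $p$-Wasserstein barycenters on the real line are studied. For $p=2$ the agents can only agree on a barycenter of their initial measures. For every $p>2$ the same protocol is shown to be universal. If two spare agents join the $n$ agents holding the data, then by the choice of weights alone the network approximates any monotone, affine-equivariant rule for pooling quantiles, such as the median or a trimmed mean. The weights do not depend on the data. One spare agent is proven insufficient for every $n\geq4$, even with weights tailored to the data. The closure of the set of limits is identified and does not depend on $p>2$. Minimum-variance consensus, Gaussian measures and time-invariant networks are treated as special cases.
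\end{abstract}

\section{Introduction}

In Wasserstein consensus each agent of a network holds a probability measure, and repeatedly replaces it by a weighted barycenter of the measures held in its neighbourhood. The usual questions are whether the agents come to agree, and how quickly. Here we ask \emph{what they can be made to agree on, and how many agents it takes}. The update rule is fixed, each agent stores a single measure, and the designer controls only the weights.

\subsection{Background}

Consensus by repeated averaging is classical; see \cite{degroot,moreau}. Agreement on a nonlinear function of the initial states is usually obtained by designing an update rule for that function, as in \cite{cortes}.

Consensus by Wasserstein barycenters \cite{agueh} was introduced by Bishop and Doucet \cite{bishop}, for measures on the line and exponents $2\leq p<\infty$. Their Proposition~1 asserts that the limit is a weighted barycenter of the initial measures. They then ask how the weights should be scheduled to select a desirable barycenter, e.g.\ one of least variance. Convergence in higher dimensions, with $p=2$, is studied in \cite{cisneros,jung}. For scalar states and $p\neq2$, the consensus time of a closely related asynchronous protocol is studied in \cite{amir,gan}. Zobel and Munk \cite{zobel} show that, for $p\neq2$, a single barycenter can destroy shape constraints that are preserved when $p=2$.

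The work closest to ours comes from Banach space geometry. Beauzamy and Maurey \cite{beauzamy} studied minimal points of a set, which include its weighted barycenters, and called a set optimal if it contains its minimal points; see also \cite{lacruz}. Davis and Enflo \cite{davis} described the optimal sets of the sequence space $l^{p}$, $p\neq2$, through half-spaces involving at most two coordinates. Read in quantile coordinates, this concerns what iterated barycenters generate when \emph{arbitrarily many} intermediate results may be stored. A network has no such memory, since every update overwrites a state. The analogous issue for neural networks is the least width needed for universal approximation \cite{hanin,kidger}, and we borrow from there the idea of reserving some units to store the input. None of these results is used in our proofs.

\subsection{Contributions}

The main contribution is to determine how much memory the protocol needs in order to do everything that its symmetries permit. For $p>2$, two spare agents suffice, whatever the number of data, the target rule and the accuracy (Theorem~\ref{thm:two}). For every $n\geq4$, one does not (Theorem~\ref{thm:one}).

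It follows that the limit need not be near any barycenter of the initial measures. Thus \cite[Proposition~1]{bishop}, which is correct for $p=2$, fails for every $p>2$. We identify the true feasible set of the design problem in \cite{bishop}, up to closure, for networks with at least two spare agents. The least attainable variance can be smaller than that of every barycenter by an arbitrarily large factor.

\subsection{Paper Organization}

Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:special} describes the set of limits and covers the special cases. Section~\ref{sec:discussion} discusses uses and limitations, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation and Conventions}

Let $\Up$ be the set of probability measures on $\R$ with finite $p^{th}$ moment. Write $Q_{\mu}:(0,1)\to\R$ for the left-continuous quantile function of $\mu$. The Wasserstein metric is $\ell_{p}(\mu,\nu)=\|Q_{\mu}-Q_{\nu}\|_{L^{p}(0,1)}$; see \cite{villani}. Unless stated otherwise $2<p<\infty$, and we put
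\[
q=p-1>1,\qquad \phi(r)=|r|^{q}\,\mathrm{sign}(r).
\]
Inequalities between vectors are coordinatewise, $\one$ is the all-ones vector, and $\mathbf{e}_{i}$ is the $i^{th}$ basis vector. The ordinary convex hull is denoted by $\mathrm{co}$, and $r^{+}=\max(r,0)$.

There are $N\geq n$ agents. Agent $i\leq n$ starts from the datum $\mu_{i}(0)=\mu_{i}\in\Up$. The other $N-n$ agents are \emph{spare}: each starts from a copy of one of the data, and so brings no information. A \emph{schedule} is a sequence of row-stochastic $N\times N$ matrices $\mathbf{W}(t)=[w_{ij}(t)]$. It is \emph{positive} if all entries are positive. A positive schedule describes an undirected, connected network with positive self-weights, as required in \cite{bishop}.

\section{Universality of Consensus in the Wasserstein Space}
\label{sec:main}

The protocol of \cite{bishop} is
\begin{equation}\label{update}
\boxed{\mu_{i}(t+1)~=~\argmin_{\nu\in\Up}~\sum_{j=1}^{N}w_{ij}(t)\,\ell_{p}(\nu,\mu_{j}(t))^{p}}
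\end{equation}

A \emph{rule} is a function $\Phi:\R^{n}\to\R$ that is non-decreasing in each variable and satisfies
\[
\Phi(ax+b\one)=a\,\Phi(x)+b\qquad\text{for all }a,b\in\R.
\]
Weighted averages, the median, trimmed means and the midrange $\frac12(\max x+\min x)$ are rules. Compositions of rules are rules. A rule satisfies $\Phi(x)-\Phi(x')\leq\max_{j}(x_{j}-x_{j}')$, so it is $1$-Lipschitz for the maximum norm and lies between $\min x$ and $\max x$. Hence
\[
u\mapsto\Phi(Q_{\mu_{1}}(u),\ldots,Q_{\mu_{n}}(u))
\]
is the quantile function of a measure in $\Up$, which we denote by $\Phi[\mu]$.

By Lemma~\ref{lem:basic} below, the state of any agent at any time is $\Psi[\mu]$ for a rule $\Psi$ that does not depend on the data. Rules are therefore the most that a schedule could compute. When $p=2$, only weighted averages occur.

\subsection{Main Results}

\begin{theorem}\label{thm:two}
Let $p>2$, let $\Phi$ be a rule on $\R^{n}$, and let $\varepsilon>0$. With two spare agents there are a positive schedule and a time $T$ with the following property. For all data $\mu_{1},\ldots,\mu_{n}\in\Up$, all agents hold one and the same measure $\mu^{\ast}$ from time $T$ on, and
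\begin{equation}\label{error}
\ell_{p}(\mu^{\ast},\Phi[\mu])~\leq~\varepsilon\,\max_{i,j}\ell_{p}(\mu_{i},\mu_{j}).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:one}
Let $p>2$ and $n\geq4$, and consider the empirical measures
\[
\mu_{i}=\frac1n\Big(\delta_{2i+1}+\sum_{1\leq k\leq n,\ k\neq i}\delta_{2k}\Big),\qquad
\nu=\frac1n\sum_{k=1}^{n}\delta_{2k+1/2},
\]
so that $\nu=\Phi[\mu]$ for the midrange $\Phi$. There is $c=c(n,p)>0$ such that, with at most one spare agent, $\ell_{p}(\mu_{i}(t),\nu)\geq c$ for every schedule, every agent $i$ and every time $t$.
\end{theorem}

Theorem~\ref{thm:one} allows zero weights, directed links and simultaneous updates by all agents. Each theorem is proven in its own subsection, after the lemmas that it needs.

\subsection{Proof That Two Spare Agents Suffice}

For a non-zero vector $w\in[0,\infty)^{N}$, let $M_{w}(x)$ be the minimiser of $m\mapsto\sum_{j}w_{j}|m-x_{j}|^{p}$. It is the unique root of
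\begin{equation}\label{root}
\sum_{j}w_{j}\,\phi(m-x_{j})=0.
\end{equation}
It is unchanged when $w$ is rescaled, so we need not normalise weights.

\begin{lemma}\label{lem:basic}
(a) $M_{w}$ is a rule, and $M_{w}(x)$ is jointly continuous in $(w,x)$.

(b) The update (\ref{update}) has the unique solution $M_{w}[\mu(t)]$, where $w$ is row $i$ of $\mathbf{W}(t)$.

(c) Every rule satisfies $(\Phi(x),\Phi(x'))\in\mathrm{co}\{(x_{j},x_{j}')\}_{j}$ for all $x,x'$.
\end{lemma}

\begin{proof}
The left side of (\ref{root}) is continuous, strictly increasing in $m$ and non-increasing in each $x_{j}$. As $\phi$ is odd and homogeneous, (a) follows. In quantile coordinates the objective in (\ref{update}) is an integral over $u$, and $M_{w}[\mu(t)]$ uniquely minimises the integrand at each $u$. This gives (b). For (c), if $ax_{j}+bx_{j}'\leq c$ for all $j$, then $a\Phi(x)=\Phi(ax)\leq\Phi(c\one-bx')=c-b\Phi(x')$.
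\end{proof}

We may thus work with scalar states. Let the data agents hold $x\in[0,1]^{n}$ and the spare agents hold $y,z\in[0,1]$. An \emph{instruction} overwrites $y$ or $z$ by $M_{w}(x,y,z)$ for a fixed $w$, leaving the other states alone. A \emph{program} is a finite list of instructions. All states remain in $[0,1]$, so
\[
\xi=x-y\one\ \in\ K=[-1,1]^{n}.
\]

The idea is to use $y$ as a running estimate of $\Phi(x)$. Its error is $\Phi(x)-y=\Phi(\xi)$. Agent $z$ stays very close to $y$ and works out the sign of this error, which it stores in the small difference $z-y$.

Call a continuous function $f:K\to\R$ a \emph{signal} if, for each tolerance $\eta>0$ and all sufficiently small $\rho>0$, some program overwrites only $z$ and, from all starting values, ends with
\[
|z-y-\rho f(\xi)|\leq\eta\rho .
\]
The zero function is a signal, since $z$ can copy $y$. Positive multiples and uniform limits of signals are signals. A \emph{test} is a function $S(\xi)=\sum_{j}a_{j}\phi(\xi_{j})$ with all $a_{j}\geq0$. Finally, for real $h$ and $S$ define
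\[
V(h,S)=h+\phi^{-1}(S-\phi(h))=\phi^{-1}(S-\phi(h))-\phi^{-1}(-\phi(h)).
\]
The second form shows that $V$ increases with $S$, has the sign of $S$, and obeys $|V(h,S)|\leq2|S|^{1/q}$.

\begin{lemma}\label{lem:flow}
Let $S_{1},\ldots,S_{m}$ be tests and let $c_{1},\ldots,c_{m}>0$. For each $\xi\in K$ the problem
\begin{equation}\label{ode}
\frac{d\zeta}{d\theta}=\sum_{k=1}^{m}c_{k}V(\zeta,S_{k}(\xi)),\qquad\zeta(0)=0,
\end{equation}
has a unique solution $\zeta(\theta,\xi)$ on $\theta\geq0$. For each $\theta>0$, the function $\zeta(\theta,\cdot)$ is an odd signal.
\end{lemma}

\begin{proof}
The right side is continuous and bounded, so a global solution exists. Since $V(h,S)-h$ decreases in $h$, two solutions satisfy $\frac{d}{d\theta}(\zeta-\tilde\zeta)^{2}\leq2(\sum_{k}c_{k})(\zeta-\tilde\zeta)^{2}$ and therefore coincide. Oddness follows from $V(-h,-S)=-V(h,S)$.

Fix a signal $f$, a test $S=\sum_{j}a_{j}\phi(\xi_{j})$ and $\gamma>0$. Suppose $z=y+\rho\zeta$. Overwrite $z$ using weight $1$ on $z$, weight $\gamma^{q}$ on $y$, and weight $(\gamma\rho)^{q}a_{j}$ on $x_{j}$. By (\ref{root}) the new value is $y+\rho h$, where
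\[
\phi(h-\zeta)+\gamma^{q}\phi(h)+\gamma^{q}\sum_{j}a_{j}\phi(\rho h-\xi_{j})=0.
\]
For $\rho\geq0$ the left side increases strictly from $-\infty$ to $\infty$ in $h$, so the root is continuous in $(\rho,\zeta,\xi)$. At $\rho=0$ the equation reads $(1+\gamma)h=\zeta+\gamma V(h,S(\xi))$. Running the program for $f$ and then this instruction shows that the root at $\rho=0$, $\zeta=f(\xi)$ is a signal. Multiplying it by $1+\gamma$ gives a signal $\hat f$ with
\begin{equation}\label{euler}
\hat f=f+\gamma\,V\big(\hat f/(1+\gamma),\,S\big).
\end{equation}

Start from $f=0$. Apply (\ref{euler}) with $(S,\gamma)=(S_{k},c_{k}\theta/J)$ for $k=1,\ldots,m$, and perform this sweep $J$ times. Call the resulting signal $f_{J}$. Let $\xi_{J}\to\xi$ in $K$, and interpolate linearly the values at $\xi_{J}$ after successive sweeps, placed at times $0,\theta/J,\ldots,\theta$. Each step has size $O(1/J)$, so these paths are uniformly bounded and uniformly Lipschitz. As $V$ is uniformly continuous on bounded sets, every subsequential limit solves the integral form of (\ref{ode}). By uniqueness, $f_{J}(\xi_{J})\to\zeta(\theta,\xi)$. This holds for every convergent sequence in the compact set $K$, so $f_{J}\to\zeta(\theta,\cdot)$ uniformly.
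\end{proof}

The next lemma lets one stored number evaluate a conjunction of arbitrarily many tests. Each test controls a barrier at its own scale, and $\zeta$ escapes only if all barriers are open. This is where $p>2$ is needed.

\begin{lemma}\label{lem:gate}
Let $S_{1},\ldots,S_{m}$ be tests. Let $U,D\subset K$ be compact, with $\min_{k}S_{k}>0$ on $U$ and $\min_{k}S_{k}<0$ on $D$. There is $B>0$ such that, for every $H>0$, some odd signal $f$ satisfies $f\geq H$ on $U$ and $f\leq B$ on $D$.
\end{lemma}

\begin{proof}
Choose $\alpha,\Lambda>0$ with $\min_{k}S_{k}\geq\alpha$ on $U$, $\min_{k}S_{k}\leq-\alpha$ on $D$, and all $|S_{k}|\leq\Lambda$ on $K$. Put $\beta=(q-1)/2>0$. There is $C=C(\Lambda,q)$ such that, for $|S|\leq\Lambda$,
\[
|V(h,S)|\leq C\quad\text{for all }h,\qquad |V(h,S)|\leq Ch^{-2\beta}\quad\text{for }h\geq(2\Lambda)^{1/q}.
\]
The second bound is the mean value theorem applied to $\phi^{-1}$. For $R>1$ consider
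\[
G(\zeta,\xi)=\sum_{k=1}^{m}R^{-k\beta}\,V(R^{-k}\zeta,S_{k}(\xi)).
\]
Since $V(h/\lambda,S)=\lambda^{-1}V(h,\lambda^{q}S)$ for $\lambda>0$, this is a right side of the form (\ref{ode}).

Let $\xi\in D$ and choose $l$ with $S_{l}(\xi)\leq-\alpha$. For large $R$, using the first bound for $k>l$ and the second for $k<l$,
\[
R^{l\beta}G(R^{l},\xi)\leq V(1,-\alpha)+C\sum_{k\neq l}R^{-|k-l|\beta}.
\]
As $V(1,-\alpha)<0$, we can fix $R$, independently of $\xi$, so that this is negative. The solution starting at $0$ then never passes $R^{l}$. It is at most $B=R^{m}$ for all time.

For $\xi\in U$ we have $G(\zeta,\xi)\geq R^{-\beta}V(\zeta/R,\alpha)>0$ for all $\zeta$. This lower bound has a positive minimum on $[0,H]$. Hence all these solutions exceed $H$ at some common time $\theta$. Take $f=\zeta(\theta,\cdot)$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\Phi$ be a rule, let $0<\eta<1$, and put $E=\{\xi\in K:\Phi(\xi)\geq\eta\}$. There are odd signals $f_{1},\ldots,f_{r}$ whose sum is at least $1$ on $E$.
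\end{lemma}

\begin{proof}
We first show that for any $v,v'\in E$ some test is positive at both points. Otherwise the polygon $\mathrm{co}\{(\phi(v_{j}),\phi(v_{j}'))\}_{j}$ misses the open positive quadrant. Separating the two sets gives $a,a'\geq0$, not both zero, with $a^{q}\phi(v_{j})+(a')^{q}\phi(v_{j}')\leq0$ for all $j$. This is equivalent to $av_{j}+a'v_{j}'\leq0$ for all $j$. Lemma~\ref{lem:basic}(c) then gives $a\Phi(v)+a'\Phi(v')\leq0$, a contradiction.

Fix $v\in E$. By compactness there are finitely many tests, all positive at $v$, such that at each point of $E$ at least one is positive. Their minimum is negative on $D=-E$, and positive on a compact neighbourhood $U_{v}$ of $v$ in $K$. Lemma~\ref{lem:gate} and oddness give a constant $B_{v}$ and, for every $H$, an odd signal that is at least $H$ on $U_{v}$ and at least $-B_{v}$ on $E$. Cover $E$ by $U_{v_{1}},\ldots,U_{v_{r}}$ and take $H=1+\sum_{k}B_{v_{k}}$.
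\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume $\varepsilon<1$. Apply Lemma~\ref{lem:sign} with $\eta=\varepsilon/(3n)$ and put $f=\sum_{k}f_{k}$. A \emph{cycle} consists of the following for $k=1,\ldots,r$: run the program for $f_{k}$, with scale $\rho$ and tolerance $1/(4r)$, and then let $y$ copy $z$.

During a cycle $y$ moves by $O(\rho)$, and the $f_{k}$ are uniformly continuous. So for small $\rho$ a cycle changes $y$ by $\rho(f(\xi)+e)$ with $|e|\leq1/2$, where $\xi$ is taken at the start of the cycle. Fix $\rho$ so small that this change also has modulus at most $\eta$.

Recall that $\Phi(\xi)=\Phi(x)-y$. If $|\Phi(x)-y|\geq\eta$, a cycle moves $y$ towards $\Phi(x)$ by at least $\rho/2$, without overshooting. If $|\Phi(x)-y|<\eta$, the error after the cycle is below $2\eta$. After $\lceil2/\rho\rceil$ cycles, therefore,
\begin{equation}\label{program}
|y-\Phi(x)|\leq2\eta\qquad\text{for all }x\in[0,1]^{n}.
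\end{equation}
In one last round let every agent copy $y$.

We have described finitely many row-stochastic matrices $\mathbf{W}(0),\ldots,\mathbf{W}(T-1)$, the last of which has identical rows. Replace each by $(1-\lambda)\mathbf{W}(t)+\lambda\one\one^{\top}/N$ with $\lambda>0$ small. The new matrices are positive and the last still has identical rows. All agents thus hold a common value $\Psi(x)$ at time $T$, and keep it under any later weights. By Lemma~\ref{lem:basic}(a), $\Psi$ is a rule and $|\Psi-\Phi|\leq3\eta$ on $[0,1]^{n}$ for small $\lambda$. Affine equivariance gives, on all of $\R^{n}$,
\[
|\Psi(x)-\Phi(x)|\leq3\eta\,(\max x-\min x)\leq3\eta\sum_{j}|x_{j}-x_{1}|.
\]
By Lemma~\ref{lem:basic}(b), $\mu^{\ast}=\Psi[\mu]$. Substituting $x_{j}=Q_{\mu_{j}}(u)$ and taking $L^{p}$ norms gives (\ref{error}).
\end{proof}

\subsection{Proof That One Spare Agent Does Not Suffice}

By Lemma~\ref{lem:basic}(c), the protocol preserves linear inequalities between two quantile levels. The obstruction is an inequality between three levels. It survives an update when all but two agents satisfy it with a wide margin, and one of those two satisfies it trivially.

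\begin{lemma}\label{lem:three}
There is $\kappa=\kappa(p)\in(0,\frac12]$ with the following property. Let $N\geq2$, and let $A,B,B'\in\R^{N}$ satisfy $B\leq A$, $B'\leq A$, $\max A-\min A\leq1$, and
\[
A_{1}\leq0,\qquad 2A_{2}-B_{2}-B_{2}'\geq\kappa A_{2},\qquad\min(B_{k},B_{k}')\leq A_{k}-\tfrac12\quad(k\geq3).
\]
Then $2M_{w}(A)-M_{w}(B)-M_{w}(B')\geq\kappa M_{w}(A)$ for every $w$.
\end{lemma}

\begin{proof}
The constants $c_{1},c_{2},c_{3}$ below are positive and depend only on $p$. Write $M_{w}(A)=a$, $M_{w}(B)=a-b$ and $M_{w}(B')=a-b'$, so that $b,b'\geq0$. Suppose that $b+b'<\kappa a$. Since $a\leq1$, both $b$ and $b'$ are at most $\kappa$.

Put $\rho=\sum_{k\geq3}w_{k}$ and $d=A_{2}-A_{1}$. Choose $\lambda\in[0,1]$ with $w_{1}\lambda^{q}=w_{2}(1-\lambda)^{q}$, and define
\[
g=a-A_{1}-\lambda d,\qquad P(r)=w_{1}\phi(r+\lambda d)+w_{2}\phi(r-(1-\lambda)d).
\]
The choice of $\lambda$ and equation (\ref{root}) for $A$ give
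\begin{equation}\label{Pg}
P(0)=0,\qquad P(g)=\sum_{k\geq3}w_{k}\phi(A_{k}-a),\qquad|P(g)|\leq\rho.
\end{equation}

\emph{Rescaling the other two equations.} Split $\kappa A_{2}^{+}=\alpha+\alpha'$ with $0\leq\alpha\leq A_{2}-B_{2}$ and $0\leq\alpha'\leq A_{2}-B_{2}'$. Let $\chi=1-\alpha/d$ if $A_{2}>0$, and $\chi=1$ otherwise. Since $A_{1}\leq0$, we have $1-\kappa\leq\chi\leq1$, and in both cases $\chi d=d-\alpha$. Define $h$ by $\chi h=g-b+\lambda\alpha$, and define $\chi',h'$ likewise from $\alpha',b'$. Because $a\leq g+\lambda A_{2}^{+}$, our supposition gives
\begin{equation}\label{lower}
\chi h+\chi'h'=2g-(b+b')+\lambda\kappa A_{2}^{+}>(2-\kappa)g.
\end{equation}
Moreover,
\[
\chi(h+\lambda d)=a-b-A_{1}\leq a-b-B_{1},\qquad
\chi(h-(1-\lambda)d)=a-b-A_{2}+\alpha\leq a-b-B_{2}.
\]
Equation (\ref{root}) for $B$ therefore yields
\[
P(h)\leq\sum_{k\geq3}w_{k}\,\phi\big((B_{k}-a+b)/\chi\big).
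\]
The $k^{th}$ argument is at most $A_{k}-a+4\kappa$. It is at most $A_{k}-a+4\kappa-\frac12$ when $B_{k}\leq A_{k}-\frac12$. The same holds with primes. Exchanging $B$ and $B'$ if necessary, the indices $k\geq3$ with $B_{k}\leq A_{k}-\frac12$ carry weight at least $\rho/2$. Now $\phi$ is locally Lipschitz, and $\phi(r)-\phi(r-\frac12)$ has a positive lower bound. So for small $\kappa$, comparison with (\ref{Pg}) gives
\begin{equation}\label{Ph}
P(h)\leq P(g)-c_{1}\rho,\qquad P(h')\leq P(g)+c_{2}\kappa\rho.
\end{equation}

\emph{Degenerate cases.} If $w_{1}=w_{2}=0$, then $P\equiv0$ and $\rho>0$, contradicting (\ref{Ph}). So $P$ is strictly increasing. If $\rho=0$, then $g=0$ and $h,h'\leq0$, contradicting (\ref{lower}). Hence $\rho>0$ and $\Delta=g-h>0$.

\emph{Conclusion.} Up to factors depending only on $q$, the increment $|\phi(r_{0}+r)-\phi(r_{0})|$ is comparable to $|r_{0}|^{q-1}|r|+|r|^{q}$. So $|P(g+r)-P(g)|$ is comparable to $\omega(|r|)$, where
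\[
\omega(r)=\big(w_{1}|a-A_{1}|^{q-1}+w_{2}|a-A_{2}|^{q-1}\big)\,r+(w_{1}+w_{2})\,r^{q}.
\]
By (\ref{Pg}) and (\ref{Ph}), up to such factors, $\omega(\Delta)$ is at least $\rho$, $\omega(|g|)$ is at most $\rho$, and $\omega((h'-g)^{+})$ is at most $\kappa\rho$. Since $\omega(r\Delta)\geq\min(r,r^{q})\,\omega(\Delta)$ for $r\geq0$, it follows that
\[
|g|\leq c_{3}\Delta,\qquad h'-g\leq c_{3}\kappa^{1/q}\Delta.
\]
Finally $|\chi+\chi'-2+\kappa|\leq\kappa$ and $\chi\geq\frac12$, so
\[
\chi h+\chi'h'-(2-\kappa)g\leq\big(c_{3}\kappa-\tfrac12+c_{3}\kappa^{1/q}\big)\Delta.
\]
For small $\kappa$ this is negative, contradicting (\ref{lower}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Adding an idle agent if necessary, let $N=n+1$. By Lemma~\ref{lem:basic}, every state has the form $\frac1n\sum_{k}\delta_{2k+v_{k}}$ with $v\in[0,1]^{n}$, and the update applies $M_{w}$ to each coordinate of $v$. We identify an agent with its vector $v$. The initial vectors are $\mathbf{e}_{1},\ldots,\mathbf{e}_{n}$ and one repeat, and $\nu$ corresponds to $\frac12\one$.

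By Lemma~\ref{lem:basic}(c), the minimum over the agents of an affine function of two coordinates never decreases. In particular $r_{ij}(v)=1-v_{i}-v_{j}\geq0$ for $i\neq j$. Put
\[
\tau=\frac{\kappa}{20n},\qquad s_{ij}(v)=r_{ij}(v)+\tau v_{j},
\]
and let $\sigma_{ij}(t)$ be the minimum of $s_{ij}$ over the agents at time $t$. It is non-decreasing, and $\sigma_{ij}(0)=0$.

Suppose that at some time $T$ an agent has $\|v-\frac12\one\|_{\infty}\leq\tau/20$. Then $s_{ij}(v)\leq0.6\tau$ for all $i\neq j$, so $\sigma_{ij}(t)\leq0.6\tau$ for all $t\leq T$. We prove by induction that for $t\leq T$, for every agent $v$ and all distinct $i,j,l$,
\begin{equation}\label{invariant}
s_{ij}(v)+s_{il}(v)+\sum_{m\notin\{i,j,l\}}\sigma_{im}(t)~\geq~\kappa\,(1-v_{i}).
\end{equation}
For the agent near $\frac12\one$ at time $T$, the left side is at most $n\tau=\kappa/20$ and the right side exceeds $\kappa/3$. This contradiction will prove the theorem with $c=n^{-1/p}\tau/20$.

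At $t=0$, either $v=\mathbf{e}_{i}$ and the right side vanishes, or one of $s_{ij}(v),s_{il}(v)$ equals $1$. Now assume (\ref{invariant}) at a time $t<T$. Say that an agent \emph{keeps} the index $i$ if $v_{i}\geq0.9$. No agent keeps two indices.

\emph{Step 1: every index is kept at time $t$.} If $r_{ij}(v)$ and $r_{il}(v)$ are both at most $2\tau$, with $i,j,l$ distinct, then (\ref{invariant}) gives $\kappa(1-v_{i})\leq(n+3)\tau\leq\kappa/10$. So $v$ keeps $i$.

Call $v$ \emph{tight} for the pair $\{i,j\}$ if $r_{ij}(v)\leq\tau$. An agent that is tight for two different pairs keeps some index. For overlapping pairs we have just seen this. For disjoint pairs $\{i,j\}$ and $\{l,m\}$ it follows from $r_{il}\leq r_{il}+r_{jm}=r_{ij}+r_{lm}\leq2\tau$.

Suppose that exactly $b\geq1$ indices are not kept. Let $i$ be one of them and let $j\neq i$. An agent minimising $s_{ij}$ is tight for $\{i,j\}$ and has $v_{j}\leq0.6$. Hence $v_{i}\geq0.4-\tau>0.1$, so it keeps no index other than $i$. It therefore keeps none, and is tight for no other pair. Thus each pair containing an unkept index needs an agent of its own, in addition to the $n-b$ keepers:
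\[
N\geq(n-b)+b(n-b)+\binom b2.
\]
The right side is concave in $b$. It equals $2n-2$ at $b=1$ and $\binom n2$ at $b=n$. Both exceed $n+1$ when $n\geq4$, a contradiction.

\emph{Step 2: the inequality persists.} Fix distinct $i,j,l$, evaluate all $\sigma$'s at time $t$, and put $L=\kappa^{-1}\sum_{m\neq i}\sigma_{im}$. To each agent attach the numbers
\[
A=1-v_{i}-L,\qquad B=(1-\tau)v_{j}+\sigma_{ij}-L,\qquad B'=(1-\tau)v_{l}+\sigma_{il}-L.
\]
Then $A-B=s_{ij}(v)-\sigma_{ij}\geq0$ and $A-B'=s_{il}(v)-\sigma_{il}\geq0$. The values of $A$ lie in an interval of length $1$, and (\ref{invariant}) reads $2A-B-B'\geq\kappa A$.

Choose one keeper for each $m\neq i$. The keeper of $m$ has $s_{im}\geq0.9\tau$, and $s_{ik}\geq0.8$ for $k\notin\{i,m\}$. One of $j,l$ differs from $m$, so this keeper has $\min(B,B')\leq A-\frac12$. It also minimises none of the functions $s_{ik}$, $k\neq i$.

Only two agents remain, and between them they minimise these $n-1\geq3$ functions. So one of them minimises two. Inequality (\ref{invariant}) for those two indices shows that this agent has $A\leq0$. Label it $1$, and label the other remaining agent $2$. All hypotheses of Lemma~\ref{lem:three} now hold.

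Each of $A,B,B'$ is an affine function of a single coordinate, and so is updated by $M_{w}$. By the lemma, every agent at time $t+1$ satisfies (\ref{invariant}) with the old values $\sigma_{im}(t)$. Since $\sigma_{im}(t+1)\geq\sigma_{im}(t)$, the induction is complete.
\end{proof}

\section{Special Cases and the Set of Limits}
\label{sec:special}

Fix the data and write $Q_{i}=Q_{\mu_{i}}$. Let $\mathfrak{H}$ be the set of $\nu\in\Up$ such that
\begin{equation}\label{hull}
(Q_{\nu}(u),Q_{\nu}(u'))\in\mathrm{co}\{(Q_{i}(u),Q_{i}(u')):1\leq i\leq n\}\qquad\text{for all }u,u'\in(0,1).
\end{equation}
This condition does not involve $p$. Its two-coordinate form is the one to be expected from \cite{davis} when memory is unlimited. The new point is that $n+2$ agents already exhaust it.

\begin{proposition}\label{prop:hull}
Let $p>2$ and fix $N\geq n+2$. The $\ell_{p}$-closure of the set of consensus limits of (\ref{update}), over all schedules or over positive schedules, equals
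\[
\mathfrak{H}=\{\Phi[\mu]:\Phi\text{ is a rule}\}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}, $\mathfrak{H}$ contains every $\Phi[\mu]$, and so every state of every agent. It is closed: convergence in $\ell_{p}$ implies convergence of quantile functions at continuity points of the limit, and (\ref{hull}) extends to the other points by left-continuity.

Conversely, let $\nu\in\mathfrak{H}$ and put $X(u)=(Q_{1}(u),\ldots,Q_{n}(u))$. In the manner of McShane's extension formula \cite{mcshane}, define
\[
\Gamma(x)=\inf_{u\in(0,1),\,a\in\R}\Big\{aQ_{\nu}(u)+\max_{i}\big(x_{i}-aQ_{i}(u)\big)\Big\}.
\]
By (\ref{hull}), $aQ_{\nu}(u)\geq\min_{i}aQ_{i}(u)$, so $\min x\leq\Gamma(x)\leq\max x$. The function $\Gamma$ is non-decreasing, positively homogeneous, and commutes with adding constants. Also $\Gamma(bX(u'))=bQ_{\nu}(u')$ for every real $b$. Indeed, the choice $(u,a)=(u',b)$ attains this value, and by (\ref{hull}) no choice gives less. So $\Phi(x)=\frac12(\Gamma(x)-\Gamma(-x))$ is a rule with $\Phi[\mu]=\nu$.

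Theorem~\ref{thm:two} now gives limits arbitrarily close to $\nu$. If $N>n+2$, the extra agents stay idle in its proof until the last round.
\end{proof}

\subsection{Minimum-Variance Consensus}

Variance is continuous for $\ell_{p}$ and convex in the quantile function, and (\ref{hull}) is a family of linear constraints. With two spare agents, the infimum of the variance over all consensus limits is therefore the value of a convex program over $\mathfrak{H}$. Restricting attention to barycenters can lose an unbounded factor.

\begin{corollary}\label{cor:variance}
Let $p>2$, $0<r\leq\frac12$, and $\mu_{i}=(1-r^{i})\delta_{0}+r^{i}\delta_{r^{-i/2}}$ for $i=1,2,3$. Every weighted $p$-barycenter of these measures has variance at least $1/18$. With two spare agents, some positive schedule reaches consensus on a measure of variance at most $3r$.
\end{corollary}

\begin{proof}
For normalised weights some $w_{i}\geq1/3$, and then
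\[
M_{w}(\mathbf{e}_{i})=\frac{w_{i}^{1/q}}{w_{i}^{1/q}+(1-w_{i})^{1/q}}\geq\frac13.
\]
So the quantile function $Q$ of the barycenter is at least $r^{-i/2}/3$ on $(1-r^{i},1)$, while it vanishes on $(0,1-r]$. The variance $\iint_{u<u'}(Q(u')-Q(u))^{2}\,du\,du'$ is thus at least $(1-r)/9$.

The median of the three quantile functions is $0$ on $(0,1-r^{2}]$, equals $r^{-1/2}$ on $(1-r^{2},1-r^{3}]$, and equals $r^{-1}$ afterwards. Its second moment is at most $2r$. Apply Theorem~\ref{thm:two} with $\varepsilon$ small.
\end{proof}

The spare agents hold copies of the data, so including them creates no new barycenters. For $r<1/54$, the corollary therefore contradicts \cite[Proposition~1]{bishop} when $p>2$.

\subsection{Limits of Gaussian Measures}

Let $\mu_{i}$ be Gaussian with mean $m_{i}$ and standard deviation $\varsigma_{i}>0$. Then $Q_{i}=m_{i}+\varsigma_{i}Z$, where $Z$ is the standard normal quantile function. For $p=2$ every limit is Gaussian.

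For $p>2$, write $Q_{\nu}=F\circ Z$. Condition (\ref{hull}) says exactly that every chord of the graph of $F$ has its pair (intercept, slope) in the polygon $\mathrm{co}\{(m_{i},\varsigma_{i})\}_{i}$. Suppose this polygon has an interior point $(m,\varsigma)$. If $\psi\in C^{1}(\R)$ is supported in $[-1,1]$, the slopes and intercepts of its chords are bounded in modulus by $\|\psi\|_{\infty}+\|\psi'\|_{\infty}$. Hence
\[
F(z)=m+\varsigma z+\psi(z)
\]
is admissible whenever this norm is small. So three Gaussians in general position already make $\mathfrak{H}$ infinite-dimensional, and five agents can approach any of its members.

\subsection{Time-Invariant Networks}

The time variation of the weights can be traded for additional agents.

\begin{proposition}
Let $p>2$, let $\Phi$ be a rule, and let $\varepsilon>0$. There are an $N$ and a single positive stochastic matrix $\mathbf{W}$ such that, for all data, the protocol with $\mathbf{W}(t)\equiv\mathbf{W}$ converges exponentially fast to a common measure $\mu^{\ast}$ satisfying (\ref{error}).
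\end{proposition}

\begin{proof}
Take the program that gives (\ref{program}). Say it has $D$ instructions, and the $k^{th}$ outputs $\Psi_{k}(x)$. Each $\Psi_{k}$ is a rule, and $|\Psi_{D}-\Phi|\leq2\eta$ on $[0,1]^{n}$. Introduce one spare agent $y_{k}$ for each instruction. In every round it applies that instruction to the data agents and to the earlier spare agents representing its arguments. Each data agent applies $x_{i}\mapsto(1-\gamma)x_{i}+\gamma y_{D}$, which is $M_{w}$ with the two weights $(1-\gamma)^{q}$ and $\gamma^{q}$.

Let $x(0)\in[0,1]^{n}$. The data agents move by at most $\gamma$ per round and rules are $1$-Lipschitz. Induction on $k$ gives $|y_{k}(t)-\Psi_{k}(x(t))|\leq k\gamma$ for $t\geq k$. By affine equivariance,
\[
\Psi_{D}(x(t+1))-\Psi_{D}(x(t))=\gamma\,\big(y_{D}(t)-\Psi_{D}(x(t))\big).
\]
Hence $|\Psi_{D}(x(t))-\Psi_{D}(x(0))|\leq D\gamma+tD\gamma^{2}$. Also $\max x(t)-\min x(t)\leq(1-\gamma)^{t}$. For small $\gamma$, at time $T=\lceil\gamma^{-3/2}\rceil$ all agents are therefore within $\eta/2$ of $\Psi_{D}(x(0))$.

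Perturb the matrix to a positive one, so slightly that all states at time $T$ are within $3\eta$ of $\Phi(x(0))$. The smallest interval containing all states never grows. Its length shrinks in each round by a factor $1-c$ or better, where $c>0$ is the least value of $M_{w}(\mathbf{e}_{j})$ over rows $w$ and indices $j$. So the states converge exponentially to a common value, which is a rule in $x(0)$ and is within $3\eta$ of $\Phi$ on $[0,1]^{n}$. Affine equivariance transfers both the rate and the error bound to measures, as in the proof of Theorem~\ref{thm:two}.
\end{proof}

\section{Discussion and Applications}
\label{sec:discussion}

For $p=2$ the weights decide only how much each initial measure counts. For $p>2$ they also decide which kind of average is taken. A network that can compute only $3$-Wasserstein barycenters, say, can be scheduled to approximate the barycenter for any other exponent $p'>1$, since the scalar $p'$-mean is a rule. It can also approximate the quantile-wise median. This is so although each single update is more sensitive to outliers than the ordinary mean. For information fusion, the lesson is that when $p>2$ the agreed measure should not be interpreted as a barycenter without further assumptions on the weights.

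Theorem~\ref{thm:two} concerns what is possible, and makes no claim of efficiency. The construction uses very small weights, and we give no useful bound on the number of rounds. The error in (\ref{error}) is relative to the diameter of the data, so a fixed schedule does not inherit the robustness of the median to arbitrarily remote outliers.

\section{Concluding Remarks}
\label{sec:conclusion}

For $p>2$ and $n\geq4$, the least number of agents with which Wasserstein consensus on the line approximates every rule of $n$ measures is exactly $n+2$. For $n\leq2$ every rule is a weighted average, and no spare agent is needed. For $n=3$ two spare agents suffice, but we have not determined whether fewer do.

Two further questions remain. The first is how the number of rounds must grow as $\varepsilon\to0$ or $p\downarrow2$. The second concerns exponents $1<p<2$, which lie outside the range of \cite{bishop}. There the barriers of Lemma~\ref{lem:gate} no longer separate in scale, and the number of spare agents required is open.

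{\footnotesize
\begin{thebibliography}{99}

\bibitem{degroot}
M.H. DeGroot.
\newblock Reaching a consensus.
\newblock {\em Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem{moreau}
L.~Moreau.
\newblock Stability of multiagent systems with time-dependent communication links.
\newblock {\em IEEE Transactions on Automatic Control}, 50(2):169--182, 2005.

\bibitem{cortes}
J.~Cort{\'e}s.
\newblock Distributed algorithms for reaching consensus on general functions.
\newblock {\em Automatica}, 44(3):726--737, 2008.

\bibitem{agueh}
M.~Agueh and G.~Carlier.
\newblock Barycenters in the {Wasserstein} space.
\newblock {\em SIAM Journal on Mathematical Analysis}, 43(2):904--924, 2011.

\bibitem{bishop}
A.N. Bishop and A.~Doucet.
\newblock Network consensus in the {Wasserstein} metric space of probability measures.
\newblock {\em SIAM Journal on Control and Optimization}, 59(5):3261--3277, 2021. (Numbering follows the arXiv version.)

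\bibitem{cisneros}
P.~Cisneros-Velarde and F.~Bullo.
\newblock Distributed {Wasserstein} barycenters via displacement interpolation.
\newblock {\em arXiv:2012.08610}, 2020.

\bibitem{jung}
P.~Jung and Y.M. Jung.
\newblock Network consensus in the {Wasserstein} space of probability measures defined on multi-dimensional {Euclidean} spaces.
\newblock {\em arXiv:2509.25895}, 2025.

\bibitem{amir}
G.~Amir, F.~Nazarov, and Y.~Peres.
\newblock Convergence rate of $\ell^{p}$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$.
\newblock {\em arXiv:2508.19411}, 2025.

\bibitem{gan}
C.~Gan.
\newblock Consensus time for asynchronous $\ell^{p}$ relaxation: graph dependence.
\newblock {\em arXiv:2609.03856}, 2026.

\bibitem{zobel}
M.~Zobel and A.~Munk.
\newblock Structure preservation of 2-{Wasserstein} barycenters on the real line with applications to log-concave distributions.
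\newblock {\em arXiv:2611.30633}, 2026.

\bibitem{beauzamy}
B.~Beauzamy and B.~Maurey.
\newblock Points minimaux et ensembles optimaux dans les espaces de {Banach}.
\newblock {\em Journal of Functional Analysis}, 24:107--139, 1977.

\bibitem{lacruz}
M.~Lacruz.
\newblock Sets of minimal points in $l_{p}$.
\newblock {\em Proceedings of the American Mathematical Society}, 111:139--149, 1991.

\bibitem{davis}
W.J. Davis and P.~Enflo.
\newblock Contractive projections on $l_{p}$ spaces.
\newblock In {\em Analysis at Urbana I}, London Mathematical Society Lecture Note Series 137. Cambridge University Press, 1989.

\bibitem{hanin}
B.~Hanin and M.~Sellke.
\newblock Approximating continuous functions by {ReLU} nets of minimal width.
\newblock {\em arXiv:1710.11278}, 2017.

\bibitem{kidger}
P.~Kidger and T.~Lyons.
\newblock Universal approximation with deep narrow networks.
\newblock {\em arXiv:1905.08539}, 2019.

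\bibitem{villani}
C.~Villani.
\newblock {\em Topics in Optimal Transportation}.
\newblock American Mathematical Society, 2003.

\bibitem{mcshane}
E.J. McShane.
\newblock Extension of range of functions.
\newblock {\em Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\end{thebibliography}
}
\end{document}
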